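# The Approximation Threshold for Active Learning of Coregionalized Multi-Output Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well an efficient algorithm can select $N$ sampling locations and measurement types to learn a target phenomenon that is modeled jointly with auxiliary phenomena by a *multi-output Gaussian process* (MOGP). The information gained about the target is not submodular, and known guarantees either assume that it nearly is or weaken as the noise decreases. We classify the linear models of coregionalization without such assumptions. If all $M$ types share one spatial kernel, then a randomized algorithm gains a fraction $1/M-1/N-\epsilon$ of the optimum for every kernel, cross-correlation and noise level, in time nearly linear in the number of locations. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no constant above $1/(M-1)$ is achievable, and a second kernel rules out every positive constant, even for $M=2$. If measurements can be repeated, then the threshold for one kernel lies between $1/(2Q)$ and $2/Q$, where $Q$ is the number of latent functions.

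## 1 Introduction

An environmental survey usually has one quantity of interest and several quantities that it can measure. A study of cadmium in soil, for example, can also record nickel and zinc (Goovaerts 1997). Such auxiliary measurements help in two ways. They may track the target, or they may reveal a nuisance effect that obscures the target in some other measurement. A survey with a limited budget must therefore decide both where to sample and what to measure.

Zhang et al. (2016) formulated this decision as active learning of a MOGP and sought a constant-factor approximation. The obstacle is the second kind of help: two measurements can be useless separately and valuable together, so returns do not diminish. Their greedy algorithm gains $(1-1/e)(\mathrm{OPT}-N\epsilon)$, where $\epsilon$ bounds the failure of diminishing returns. When nuisance effects are strong, this bound is empty. The question they raised thus remains: which MOGP models admit a constant-factor approximation, and with what constant?

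We answer it for the *linear model of coregionalization* (LMC), the standard family of MOGP models (Section 2). For LMCs with one kernel, we show that the information in collocated measurements splits into shares that diminish even though marginal gains do not (Section 3). This gives an algorithm with ratio approaching $1/M$ (Section 4). To our knowledge, it is the first guarantee for this problem that allows nuisance effects and depends on neither the noise nor the covariances. We then prove that the best possible ratio lies between $1/M$ and $1/(M-1)$, and that it is zero for every other connected LMC architecture (Section 5).

## 2 Modeling Target and Auxiliary Phenomena with a Coregionalized MOGP

**LMC.** Let $D$ be a set of $n$ locations. There are $M\ge2$ types, and type $t$ is the target. The phenomena $f_1,\dots,f_M$ are jointly Gaussian with mean zero and
$$\operatorname{cov}[f_i(x),f_j(x')]=\sum_{r=1}^R B_r[i,j]\,k_r(x,x'),$$
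where the matrices $B_r$ and kernels $k_r$ are positive semidefinite. Each tuple $\langle x,i\rangle$ in $V\triangleq D\times\{1,\dots,M\}$ can be observed. This returns $Y_{\langle x,i\rangle}$, which is $f_i(x)$ plus independent Gaussian noise of variance $\sigma_i^2>0$.

For $X\subseteq V$, let $X_t$ be its tuples of type $t$ and $X_{-t}\triangleq X\setminus X_t$. We write $f_t$ for the vector $(f_t(x))_{x\in D}$.

**Separable MOGP.** The case $R=1$ is the *separable* or intrinsic coregionalization model (Bonilla, Chai, and Williams 2008). We then write $B$ and $k$, and let $K_S$ be the kernel matrix of $S\subseteq D$. The number of latent functions is $Q\triangleq\operatorname{rank}B$.

Assume $B_{tt}>0$ and let $\beta_i\triangleq B_{it}/B_{tt}$. The nuisance fields $g_i\triangleq f_i-\beta_if_t$ are uncorrelated with $f_t$ at all pairs of locations, so they are independent of it. Their covariance is $B'\otimes K_D$, where
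$$0\preceq B'\triangleq B-B_{tt}\beta\beta^\top\preceq B .$$

## 3 Active Learning of a Coregionalized MOGP

Our criterion is the information gained about the target phenomenon:
$$G(X)\triangleq I(f_t;Y_X),\qquad \mathrm{OPT}\triangleq\max_{|X|\le N}G(X).$$
It does not depend on the realized measurements or on their units.

Zhang et al. (2016) use the version in which the sensor noise is also to be predicted, $F(X)\triangleq H(Y_{V_t})-H(Y_{V_t\setminus X_t}|Y_X)$. With $h\triangleq\frac12\log(2\pi e\sigma_t^2)$, the two are related by (Appendix A)
$$F(X)=G(X)+h|X_t|-I(f_t;Y_{X_{-t}}|Y_{V_t}).\tag{1}$$
We return to $F$ in Corollary 1.

Greedy selection of tuples has no guarantee, even in a separable model. Take unit noise, $n\ge N\ge2$, independent standard white fields $L_0,L_1$, and
$$f_t=\eta L_0,\qquad f_1=L_0+\eta^{-2}L_1,\qquad f_2=\eta^{-2}L_1 .$$
For small $\eta$, greedy selection observes only the target and gains at most $N\eta^2/2$. Observing types 1 and 2 in pairs gains at least $\frac12\lfloor N/2\rfloor\log\frac32$.

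**Exploiting Separable Model Structure.** The example suggests observing the set $J$ of all auxiliary types together. Let $\Psi(S)\triangleq G(S\times J)$. Let $c_1\ge c_2\ge\cdots$ be the eigenvalues of $(B_{ij}/\sigma_i\sigma_j)_{i,j\in J}$, and define $c_1'\ge c_2'\ge\cdots$ likewise from $B'$. Then (Appendix A)
$$\Psi(S)=\operatorname{tr}\psi(K_S),\qquad \psi(z)\triangleq\frac12\sum_j\log\frac{1+c_jz}{1+c_j'z}.\tag{2}$$

Collocation does not restore submodularity. Take $\psi(z)=\frac12\log\frac{1+2z}{1+z}$ and the linear kernel on the points $(\Lambda,0)$, $(\Lambda^2,1)$ and $(\Lambda^2,-1)$. As $\Lambda\to\infty$, the gain from adding either of the last two points to the first tends to $0$. The gain from adding both tends to $\psi(2)>0$.

We therefore replace marginal gains by a different quantity. Define the *share* of $x\in S$ as the diagonal entry
$$s(x,S)\triangleq[\psi(K_S)]_{xx}.$$

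**Lemma 1 (Diminishing Shares).** *In a separable model, $\sum_{x\in S}s(x,S)=\Psi(S)$. Moreover, $0\le s(x,S')\le s(x,S)$ whenever $x\in S\subseteq S'$.*

The proof (Appendix A) writes each share as an integral of posterior variances of a single-output GP.

## 4 Approximation Algorithm

Let $s^+(x,T)\triangleq s(x,T\cup\{x\})$ for $x\notin T$, and $s^+(x,T)\triangleq0$ for $x\in T$. This is the share that $x$ would receive on joining $T$. By Lemma 1, it is nonincreasing in $T$ and lies in $[0,\Delta]$, where $\Delta\triangleq\max_x\Psi(\{x\})$.

The algorithm looks for a random set of locations at which no outsider would, on average, receive more than a member does.

**Location sampler.** Given $m\ge1$ and $\epsilon>0$, let $\bar\tau\triangleq\lceil\epsilon^{-2}N^2\log 2n\rceil$. For $\tau=1,\dots,\bar\tau$, let $T^\tau$ be the set of locations obtained in $m$ independent draws from
$$p^\tau(x)\propto\exp\Big(\Delta^{-1}\sqrt{8\bar\tau^{-1}\log n}\ \sum_{\tau'<\tau}s^+(x,T^{\tau'})\Big).$$
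If $m=0$ or $\Delta=0$, set $T^\tau=\emptyset$.

**Full algorithm.** A parameter $\lambda>0$ scales the budget. For each split $N=N_t+N_a$ into nonnegative integers:

1. Run the sampler with $m=\lceil\lambda N_a/(M-1)\rceil$.
2. For each $\tau$, start from $T^\tau\times J$ and greedily add $\lceil\lambda N_t\rceil$ target tuples, or all of them if there are fewer. Record the resulting set.

Also record $\{x\}\times J$ for a location $x$ attaining $\Delta$. Return the recorded set $X$ with the largest $G(X)$.

**Performance Guarantee.** The sampler controls the value of its output combined with any other set of locations.

**Lemma 2.** *Let $m\ge1$, and let $T$ be chosen uniformly from $T^1,\dots,T^{\bar\tau}$. For every $S\subseteq D$ with $|S|\le N$,*
$$\mathbb E\,\Psi(S\cup T)\le\Big(1+\frac{|S|}{m}\Big)\mathbb E\,\Psi(T)+\epsilon\Delta .$$

**Theorem 1 (Approximation).** *For every separable MOGP, the algorithm selects at most $\lambda N+M$ tuples and*
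$$\mathbb E\,G(X)\ge(1-\epsilon)\,\alpha\,\mathrm{OPT},\qquad \alpha\triangleq\frac{\lambda}{\lambda+M-1}.$$
*It uses $n\log(2n)\cdot\operatorname{poly}(N,M,\lambda,1/\epsilon)$ operations and kernel evaluations. In particular, for $N>M$, the choice $\lambda=1-M/N$ selects at most $N$ tuples and has ratio at least $1/M-1/N-\epsilon$.*

Both proofs are in Appendix B. They also give a guarantee for $F$ under the condition $h\ge0$, which Zhang et al. (2016) also impose.

**Corollary 1.** *Suppose $h\ge0$, and rank the recorded sets by $G(X)+h|X_t|$. Let $\bar v\triangleq\max_x\operatorname{var}[f_t(x)|Y_{V_t}]$. Then*
$$\mathbb E\,F(X)\ge(1-\epsilon)\,\alpha\max_{|X'|\le N}F(X')-(\lambda N+M)\,\bar v\max_{i\ne t}\frac{\beta_i^2}{2\sigma_i^2}.$$

The additive term does not involve the nuisance covariance $B'$. For a continuous kernel on a compact region, it vanishes as the grid of locations is refined.

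## 5 Limits of Approximation and Discussion

The algorithm never tailors the auxiliary types to the location. This can forfeit a factor of nearly $M-1$, but in the worst case no efficient algorithm can recover it.

**Theorem 2 (One Kernel).** *Fix $M\ge3$ and $\lambda,\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm for separable MOGPs selects at most $\lambda N$ tuples and always achieves*
$$\mathbb E\,G(X)\ge\Big(\frac{\lambda}{M-1}+\epsilon\Big)\mathrm{OPT}.$$
*This holds even for unit noise variances and an isotropic squared exponential kernel.*

In the proof (Appendix C), one auxiliary type carries the signal and the others calibrate it. A single calibration serves a whole cluster of locations if it is made at their centroid. Such clusters are hard to find, and without one, each location needs its own calibration.

**Theorem 3 (Two Kernels).** *Let $L_1,L_2$ be independent GPs with isotropic squared exponential kernels whose parameters are part of the input. Consider either of the two-type models*
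$$\text{(i) } f_t=L_1,\ f_1=L_1+L_2;\qquad\text{(ii) } f_t=L_1+L_2,\ f_1=L_1 .$$
*Fix $\lambda,\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm selects at most $\lambda N$ tuples and always achieves $\mathbb E\,G(X)\ge\epsilon\,\mathrm{OPT}$.*

Model (ii) is the two-level multi-fidelity model of Kennedy and O'Hagan (2000).

These results cover all LMCs. An *architecture* is a bipartite graph on types and kernels, in which row and column $i$ of $B_r$ may be nonzero only if type $i$ is joined to kernel $r$. Components not containing the target carry no information about it, so we take the graph to be connected. The kernels, the permitted entries of each $B_r$, the noise variances and $N$ form the input. The *approximation threshold* is the supremum of the constant ratios achievable in randomized polynomial time with at most $N$ tuples.

**Corollary 2 (Classification).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The approximation threshold of a connected architecture with $M\ge2$ types lies in $[\frac1M,\frac1{M-1}]$ if it has one kernel, and equals $0$ otherwise.*

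Theorem 3 and Corollary 2 are proved in Appendix D.

**Repeated Measurements.** So far each tuple could be observed once. If it can be observed repeatedly with fresh noise, then the number of latent functions takes the place of the number of types.

**Theorem 4.** *Fix $Q\ge2$. Consider separable MOGPs with $Q$ latent functions and any number of types, and let $X$ be a multiset. The approximation threshold is at least $1/(2Q)$. It is at most $2/Q$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof is in Appendix E.

**Scope.** The algorithm needs every type to be available at every location, and it does not cover convolved models whose smoothing kernels differ between types. The hard instances of Theorems 2 and 3 are convolved MOGPs with several latent functions and equal smoothing kernels, so the lower bounds do apply to that family. These instances use high-dimensional locations and very large variances. They do not preclude better ratios in a fixed dimension or at a bounded signal-to-noise ratio.

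## 6 Related Work

Greedy selection achieves $1-1/e$ when the measurements are independent given the target (Krause and Guestrin 2005). Zhang et al. (2016) relaxed submodularity by an additive error. Multiplicative relaxations (Das and Kempe 2011; Bian et al. 2017; Chamon and Ribeiro 2017; Jagalur-Mohan and Marzouk 2021) give ratios that depend on eigenvalues or noise levels. For a related variance criterion, Mussmann (2026) shows that greedy selection cannot avoid such dependence. The examples in Section 3 have submodularity ratio tending to zero, so these methods do not yield Theorem 1.

Work on cokriging has derived optimal designs for particular collocated models (Dasgupta, Mukhopadhyay, and Keith 2020) and studied the prediction gain from auxiliary data in separable models (Chen, Fan, and Wang 2026). Friedland and Gaubert (2013) prove submodularity of $\operatorname{tr}\psi(K_S)$ for a narrower class of functions $\psi$ than (2).

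Several of our tools are borrowed. Diminishing shares are known as cross-monotone cost shares (Moulin and Shenker 2001). Lemma 2 adapts the analysis of no-regret play in valid utility games (Vetta 2002; Blum et al. 2008). Theorems 2 and 3 reduce from a theorem of Bhattiprolu et al. (2025) and use the flat limit of smooth kernels (Driscoll and Fornberg 2002). The hardness of sparse regression (Foster, Karloff, and Thaler 2015) is the precedent for Theorem 3. Theorem 4 uses volumetric spanners (Bhaskara, Mahabadi, and Vakilian 2023) and the idea of interference alignment (Cadambe and Jafar 2008).

## 7 Conclusion

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, a connected LMC architecture with auxiliary types admits constant-factor active learning exactly when it is separable. The best constant is then between $1/M$ and $1/(M-1)$. The guarantee rests on diminishing shares, which survive nuisance effects of any strength. The exact constant within this interval remains open, as does the threshold for convolved models with type-dependent smoothing in low dimension at arbitrary noise levels.

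## A Derivation of (1) and (2), and Proof of Lemma 1

The chain rule gives $F(X)=H(Y_X)-H(Y_{X_{-t}}|Y_{V_t})$. Given $f_t$, the target measurements contain only independent noise, so
$$G(X)=H(Y_X)-h|X_t|-H(Y_{X_{-t}}|f_t).$$
Subtracting and using $H(Y_{X_{-t}}|f_t)=H(Y_{X_{-t}}|f_t,Y_{V_t})$ yields (1).

The same expression shows that, for $A\subseteq V_t$ disjoint from $Z$,
$$G(A|Z)\triangleq G(A\cup Z)-G(Z)=H(Y_A|Y_Z)-h|A|.\tag{3}$$
This is nonincreasing in $Z$, and it is nondecreasing and submodular in $A$. These facts hold for every LMC.

Now let the model be separable. Let $C$ and $C'$ be the matrices with eigenvalues $c_j$ and $c'_j$ in Section 3. After division by the noise standard deviations, $Y_{S\times J}$ has covariance $I+C\otimes K_S$. Its covariance given $f_t$ is $I+C'\otimes K_S$. Since $\det(I+C\otimes K_S)=\prod_j\det(I+c_jK_S)$, (2) follows. The shares sum to $\Psi(S)$ because they are the diagonal entries in (2).

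As $0\preceq C'\preceq C$, we have $0\le c'_j\le c_j$. Also,
$$\psi(z)=\frac12\sum_j\int_{c_j'}^{c_j}\frac{z}{1+uz}\,du,\qquad\text{so}\qquad s(x,S)=\frac12\sum_j\int_{c_j'}^{c_j}\big[K_S(I+uK_S)^{-1}\big]_{xx}\,du .$$
For $u>0$, the matrix in the integrand equals $K_S-K_S(K_S+u^{-1}I)^{-1}K_S$. Its entry at $(x,x)$ is the posterior variance at $x$ of a GP with kernel $k$ observed on $S$ with noise variance $1/u$. This variance is nonnegative and cannot increase when $S$ grows. $\square$

## B Proofs of Lemma 2, Theorem 1 and Corollary 1

*Proof of Lemma 2.* If $\Delta=0$, then $\Psi\equiv0$ and there is nothing to prove. Otherwise, for any sets $S$ and $T$,
$$\Psi(S\cup T)=\sum_{x\in T}s(x,S\cup T)+\sum_{x\in S\setminus T}s(x,S\cup T)\le\Psi(T)+\sum_{x\in S}s^+(x,T).\tag{4}$$
Both steps follow from Lemma 1.

Fix a round $\tau$ and condition on the earlier rounds. Let $x_1,\dots,x_m$ be its draws, and let $T_{-j}$ be the set formed by all draws except the $j$-th. Then $s^+(x_j,T_{-j})$ equals $s(x_j,T^\tau)$ if location $x_j$ was drawn once, and equals $0$ otherwise. Hence
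$$\mathbb E\,\Psi(T^\tau)\ge\sum_{j=1}^m\mathbb E\,s^+(x_j,T_{-j})=\sum_{j=1}^m\mathbb E\sum_xp^\tau(x)s^+(x,T_{-j})\ge m\,\mathbb E\sum_xp^\tau(x)s^+(x,T^\tau).\tag{5}$$
The first inequality holds because the shares are nonnegative and sum to $\Psi(T^\tau)$. The equality uses the independence of $x_j$ and $T_{-j}$. The last inequality uses $T_{-j}\subseteq T^\tau$.

The distributions $p^\tau$ are those of the exponentially weighted forecaster with rewards $s^+(\cdot,T^\tau)\in[0,\Delta]$. Its regret bound (Cesa-Bianchi and Lugosi 2006, Theorem 2.2) holds for every reward sequence. It gives, for every $y\in D$,
$$\sum_\tau s^+(y,T^\tau)\le\sum_\tau\sum_xp^\tau(x)s^+(x,T^\tau)+\Delta\sqrt{\tfrac12\bar\tau\log n}.$$
Dividing by $\bar\tau$, taking expectations and applying (5) gives
$$\mathbb E\,s^+(y,T)\le\mathbb E\,\Psi(T)/m+\epsilon\Delta/N.$$
Substituting this into (4) proves the lemma. $\square$

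*Proof of Theorem 1.* A set recorded in step 2 has at most $(M-1)m+\lceil\lambda N_t\rceil\le\lambda N+M$ tuples. The additional recorded set has $M-1$. There are $(N+1)\bar\tau$ rounds. Each computes $n$ shares and at most $n\lceil\lambda N\rceil$ greedy gains, using matrices of order $O(\lambda N+M)$. This gives the operation count. Numerical errors enter the analysis additively, so polynomially many bits of precision suffice.

Let $X^*$ be optimal, and consider the split with $N_t=|X_t^*|$. Let $S^*$ be the set of locations used by $X^*_{-t}$, so $|S^*|\le N_a$. Let $T$ be as in Lemma 2, let $Z\triangleq T\times J$, and let $A$ be the target tuples added to $Z$. Then
$$\mathrm{OPT}\le G\big(X_t^*\cup((S^*\cup T)\times J)\big)\le\Psi(S^*\cup T)+G(X_t^*|Z).\tag{6}$$
The first inequality is monotonicity of $G$. The second holds because (3) is nonincreasing in the conditioning set.

If $N_a>0$, then $1+N_a/m\le1/\alpha$, and Lemma 2 gives
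$$\mathbb E\,\Psi(S^*\cup T)\le\mathbb E\,G(Z)/\alpha+\epsilon\Delta.$$
If $N_a=0$, this bound is trivial.

For a nondecreasing submodular function that vanishes on the empty set, $\ell$ greedy steps gain at least a fraction $1-e^{-\ell/N_t}$ of the value of any $N_t$ elements (Nemhauser, Wolsey, and Fisher 1978). Since $1-e^{-\lambda}\ge\lambda/(1+\lambda)\ge\alpha$, we obtain $G(X_t^*|Z)\le G(A|Z)/\alpha$. This is trivial if $N_t=0$.

Taking expectations in (6),
$$\mathrm{OPT}\le\mathbb E\,G(Z\cup A)/\alpha+\epsilon\Delta\le(1/\alpha+\epsilon)\,\mathbb E\,G(X).$$
The last inequality holds because $G(X)$ is at least both $G(Z\cup A)$ and $\Delta$. Finally, $(1/\alpha+\epsilon)^{-1}\ge(1-\epsilon)\alpha$, and $\lambda=1-M/N$ gives $\alpha\ge\lambda/M=1/M-1/N$. $\square$

*Proof of Corollary 1.* Adding $h|X_t|$ to $G$ leaves $\Psi$ and the greedy choices unchanged. It also preserves monotonicity and the properties of (3). So Theorem 1 holds for $G(X)+h|X_t|$, which is at least $F(X)$ by (1). It remains to bound the last term of (1):
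$$I(f_t;Y_{X_{-t}}|Y_{V_t})\le I(f_t;Y_{X_{-t}}|Y_{V_t},g)\le\sum_{\langle x,i\rangle\in X_{-t}}\frac{\beta_i^2\bar v}{2\sigma_i^2}.$$
The first inequality holds because $g$ is independent of $(f_t,Y_{V_t})$. The second uses $\log\det(I+P)\le\operatorname{tr}P$ for $P\succeq0$. $\square$

## C Proof of Theorem 2

We use the following result (Bhattiprolu et al. 2025, Theorem 1.1). For every constant $\gamma>1$, it is NP-hard under randomized reductions to distinguish two cases, given an integer matrix and an integer $\bar w$:

- YES: some nonempty set of at most $\bar w$ columns sums to zero.
- NO: every set of fewer than $\gamma\bar w$ columns is linearly independent.

Fix $\gamma>\max(1,2\lambda)$. For any constant $w_0\ge2$, we may assume that every set of at most $w_0$ columns is independent. Indeed, instances with $\bar w\le w_0$ can be solved by enumeration. For the others, a dependency among at most $w_0$ columns can be found by enumeration and excludes NO.

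Let $D$ consist of the columns and the origin, and let $n=|D|$. Define
$$W\triangleq1+\max_{x\in D}\|x\|^2,\qquad\omega\triangleq\tfrac13(nW)^{-n},\qquad k(x,x')\triangleq\exp(-\delta^4\|x-x'\|^2/2),$$
where $\delta^4W\le1$. In the NO case, any set of fewer than $\gamma\bar w$ locations is affinely independent.

Below, $o(1)$ denotes a quantity of absolute value at most $2^{\mathrm{poly}}\delta$, where the polynomial is in the input length and does not depend on $\delta$. A value of $\delta$ with polynomially many bits makes all these terms smaller than $1/2$.

**Lemma 3.** *Let $L$ be a GP with kernel $k$.*

*(a) If a nonempty set $S\subseteq D\setminus\{0\}$ sums to zero, then $\operatorname{var}\big[|S|^{-1}\sum_{x\in S}L(x)-L(0)\big]\le8W^2\delta^8$.*

*(b) There is a matrix $\Phi$ with rows indexed by $D$ such that $K_D\succeq\delta^4\Phi\Phi^\top$ and $\|\Phi\|^2\le nW$. For every affinely independent $S$, its rows $\Phi_S$ satisfy $\Phi_S\Phi_S^\top\succeq\omega I$.*

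*Proof.* (a) The coefficients $c_x$ of this contrast satisfy $\sum c_x=0$, $\sum c_xx=0$ and $\sum|c_x|=2$. Put $z_{xy}\triangleq\delta^4\|x-y\|^2/2\le2\delta^4W$. Expanding the square shows that $\sum c_xc_y(1-z_{xy})=0$. The bound follows from $|e^{-z}-1+z|\le z^2/2$ for $z\ge0$.

(b) Let $E\triangleq\operatorname{diag}(e^{-\delta^4\|x\|^2/2})$, and let row $x$ of $\Phi$ be $E_{xx}(1,x^\top)$. By the Schur product theorem,
$$K_D=E\,[e^{\delta^4x^\top y}]_{x,y}\,E\succeq E\,[1+\delta^4x^\top y]_{x,y}\,E\succeq\delta^4\Phi\Phi^\top .$$
The trace of $\Phi\Phi^\top$ is at most $nW$. For affinely independent $S$, the matrix $[1+x^\top y]_{x,y\in S}$ is positive definite with integer entries. Its determinant is at least $1$ and its trace is at most $nW$, so its least eigenvalue is at least $(nW)^{-n}$. Finally, $E^2\succeq I/3$. $\square$

*Main Proof.* Label the auxiliary types $1,\dots,a$, where $a=M-1$. Let $L_1,\dots,L_a$ be independent GPs with kernel $k$. Take unit noise and
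$$f_t=\delta^2L_1,\qquad f_1=\delta L_1+\delta^{-3}\sum_{i=2}^aL_i,\qquad f_i=\delta^{-4}L_i\quad(2\le i\le a).$$

Let $\Sigma_1$ be the covariance of the part of $Y_X$ due to $L_1$, and let $\Sigma_0\succeq I$ be the covariance of the rest. Then
$$G(X)=\tfrac12\log\det(I+\Sigma_0^{-1}\Sigma_1)\le\tfrac12\operatorname{tr}(\Sigma_0^{-1}\Sigma_1)\le\tfrac12\delta^2|X|.\tag{7}$$

*YES case.* Let $S$ be a set of $w\le\bar w$ columns summing to zero. Observe type 1 on $S$ and types $2,\dots,a$ at the origin. This uses $w+a-1$ tuples. By Lemma 3(a), the statistic
$$\frac1w\sum_{x\in S}Y_{\langle x,1\rangle}-\delta\sum_{i=2}^aY_{\langle0,i\rangle}$$
equals $\delta w^{-1}\sum_{x\in S}L_1(x)$ plus an independent error of variance $1/w+o(1)$. The average of $L_1$ has variance $1-o(1)$, since $k\ge1-2\delta^4W$ on $D$. So these tuples gain at least $(w-o(1))\delta^2/2$.

*NO case.* Let $|X|<\gamma\bar w$, and let $S$ be its set of locations. Lemma 3(b) gives $K_S\succeq\omega\delta^4I$. Hence $\Sigma_0$ dominates the covariance $\tilde\Sigma_0$ obtained by replacing $L_2,\dots,L_a$ with white fields of variance $\omega\delta^4$. Thus $G(X)\le\frac12\operatorname{tr}(\tilde\Sigma_0^{-1}\Sigma_1)$.

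The matrix $\tilde\Sigma_0$ is block diagonal over locations, with each target tuple in a block of its own. A target tuple therefore contributes $\delta^4$ to this trace. A tuple $\langle x,1\rangle$ contributes $\delta^2/v$, where $v$ is its variance under $\tilde\Sigma_0$ given the other selected tuples at $x$. The remaining tuples contribute nothing.

We always have $v\ge1$. If some type $i\in\{2,\dots,a\}$ is not observed at $x$, then $L_i(x)$ enters no other selected tuple, and $v\ge\omega\delta^{-2}$. At most $|X|/a$ locations carry all $a$ auxiliary types. Therefore
$$G(X)\le(|X|/a+o(1))\,\delta^2/2 .$$

*Distinguishing the cases.* Choose $w_0\ge\max(a,(\lambda+3)/\epsilon)$. For every $w$ with $w_0<w\le\bar w$, run the assumed algorithm with $N=w+a-1\le2\bar w$. Compute $\xi\triangleq2G(X)/\delta^2$.

In the NO case, $\xi\le\lambda N/a+1/2$ in every run. In the YES case with the correct $w$,
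$$\mathbb E\,\xi\ge(\lambda/a+\epsilon)w-o(1)\ge\lambda N/a+2 .$$
By (7), $\xi\le\lambda N$. So $\xi>\lambda N/a+1$ with probability at least $1/(\lambda N)$. Polynomially many repetitions distinguish the two cases. $\square$

## D Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Use $D$, $k$ and $\gamma$ from Appendix C, with $N=\bar w+1$. Give $L_1$ the kernel $\exp(-n\|x-x'\|^2)$ and $L_2$ the kernel $\delta^{-6}k$. Let $P_1$ and $P_2$ be their kernel matrices on $D$.

The locations are distinct integer points. So both matrices are positive definite, and Gershgorin's theorem gives $I/2\preceq P_1\preceq2I$. Set $\sigma_1^2=\delta^2$ and $\sigma_t^2=\delta^{-6}$.

*YES case.* Observe type 1 on the zero-sum set and at the origin. Apply the contrast of Lemma 3(a) both to these measurements and to $f_t$. In either model, the contrast of $f_t$ has variance at least $1/2$. The difference between the two contrasts has variance at most $(8W^2+2)\delta^2$. Hence
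$$\mathrm{OPT}\ge\log(1/\delta)-\tfrac12\log(16W^2+4).$$

*NO case.* Let $|X|\le\lambda N$. By (3), $G(X)\le G(X_{-t})+G(X_t)$. The target noise variance ensures $G(X_t)\le|X_t|$. The set $S$ of locations of $X_{-t}$ is affinely independent.

In model (i), Lemma 3(b) shows that $L_2$ has covariance at least $\omega\delta^{-2}I$ on $S$. For small $\delta$ this exceeds $2I$, so $G(X_{-t})\le|S|$.

In model (ii), $G(X_{-t})\le I(f_t;L_1(S))$. Given $f_t$, the vector $L_1(D)$ has precision matrix $P_1^{-1}+P_2^{-1}$. The marginal precision matrix $\Omega$ of $L_1(S)$ therefore satisfies
$$y^\top\Omega y=\min\{z^\top(P_1^{-1}+P_2^{-1})z:\ z_S=y\}.$$
By Lemma 3(b), we can take $z=\Phi\zeta$ with $\|\zeta\|^2\le\|y\|^2/\omega$. Then $z^\top P_1^{-1}z\le2nW\|\zeta\|^2$. Since $P_2\succeq\delta^{-2}\Phi\Phi^\top$, we also have $z^\top P_2^{-1}z\le\delta^2\|\zeta\|^2$. Thus $\Omega\preceq(3nW/\omega)I$, and
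$$G(X_{-t})\le\tfrac12|S|\log(6nW/\omega).$$

*Distinguishing the cases.* In the NO case, $G(X)$ is bounded by a polynomial in the input length that does not depend on $\delta$. Choose $\log(1/\delta)$ to be a sufficiently larger polynomial. Every NO output then gains less than $\frac\epsilon8\log(1/\delta)$, whereas the expected YES output gains at least $\frac\epsilon2\log(1/\delta)$.

Each measurement has signal-to-noise ratio at most $2\delta^{-8}$, so every output gains $O(N\log(1/\delta))$. A YES output therefore exceeds $\frac\epsilon4\log(1/\delta)$ with probability at least a constant times $1/N$. Repetition distinguishes the cases. $\square$

*Proof of Corollary 2.* Suppose there is one kernel. Theorem 1 gives ratio at least $1/M-2\epsilon$ when $N>M/\epsilon$, and smaller budgets can be solved by enumeration. The upper bound is Theorem 2 with $\lambda=1$. It is trivial for $M=2$.

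Suppose there are several kernels. By connectivity, some kernel $r$ is joined to the target and to an auxiliary type. If the target is joined to a second kernel, then the architecture contains model (ii). Otherwise, connectivity forces some auxiliary type joined to $r$ to be joined to a second kernel, which gives model (i). Set all other entries to zero and apply Theorem 3. $\square$

## E Proof of Theorem 4

**Algorithm.** Write $B_{ij}/\sigma_i\sigma_j=b_i^\top b_j$, where the vectors $b_i$ span $\mathbb R^Q$. By enumeration, find a multiset $J$ of $2Q-1$ types that maximizes the determinant of $P\triangleq\sum_{j\in J}b_jb_j^\top$.

Adding any type $i$ multiplies this determinant by $1+b_i^\top P^{-1}b_i$. The $2Q$ leverage scores of the enlarged multiset sum to $Q$. So some element can be removed while retaining at least half of the determinant. Maximality gives $b_i^\top P^{-1}b_i\le1$, that is, $b_ib_i^\top\preceq P$.

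Write $k(x,x')=\phi_x^\top\phi_{x'}$. Then $f_i(x)/\sigma_i=(b_i\otimes\phi_x)^\top\theta$ for a standard Gaussian vector $\theta$. Observing $\langle x,i\rangle$ adds $b_ib_i^\top\otimes\phi_x\phi_x^\top$ to the posterior precision of $\theta$. Observing $\{x\}\times J$ adds at least as much. Since $f_t$ is a linear function of $\theta$, this replacement cannot decrease $G$.

Make $N$ copies of every location, and define $\Psi$ using the present $J$. Then $\mathrm{OPT}\le\Psi(S)$ for some $S$ with $|S|\le N$. The proofs of Lemmas 1 and 2 apply to any multiset $J$ of types.

Run the sampler with $m=\lfloor N/(2Q-1)\rfloor$, and return the best of its sets and the best singleton. By Lemma 2, the ratio is at least $(1+N/m+\epsilon)^{-1}$. This approaches $1/(2Q+\epsilon)$ as $N$ grows. Bounded budgets are solved by enumeration.

**Hardness.** We use label cover in its regular form (Raz 1998; Feige 1998). An instance is a bipartite graph that is regular on each side. Each edge $(v,w)$ has a map $\pi_{vw}$ from the labels of its left endpoint $v$ to the labels of $w$. A labeling satisfies the edge if this map sends the label of $v$ to that of $w$. For every $\zeta>0$, it is NP-hard to distinguish fully satisfiable instances from those in which at most a fraction $\zeta$ of the edges can be satisfied. The degrees and label sets have sizes bounded in terms of $\zeta$.

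Fix large integers $p$ and $\nu$, and put
$$q\triangleq Q-1,\qquad a\triangleq2p+q-1,\qquad\kappa\triangleq a\nu^2,\qquad\zeta\triangleq(a^2\kappa^2\nu)^{-1}.$$

*Locations.* A *star* $e=(w;v_1,\dots,v_a)$ consists of a right vertex and any sequence of $a$ of its neighbors. Its *agents* are the pairs $(v_i,i)$. By regularity, every agent lies in the same constant number $\ell$ of stars. Let $\mathcal E$ contain $\nu$ copies of each star, and set $N\triangleq a|\mathcal E|$. There are $N/(\nu\ell)$ agents.

The locations are the triples $x=(e,i,b)$, where $e\in\mathcal E$, $1\le i\le a$, and $b$ is a label of $v_i$. The $\nu\ell$ locations with the same $(v_i,i,b)$ form a *block*. Assign them bounded integer Vandermonde vectors $z_x\in\mathbb Z^\ell$, so that any $\ell$ vectors in a block are linearly independent.

*Model.* Let $\mathbf u_i\triangleq(1,i,\dots,i^{p-1})$ and $\mathbf g_i\triangleq(1,i,\dots,i^{q-1})$. With $\mathbf e$ denoting standard basis vectors, define
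$$\bar\phi_x\triangleq\mathbf u_i\otimes\mathbf e_e,\qquad\phi'_x\triangleq\big(\mathbf u_i\otimes\mathbf e_{e,\pi_{v_iw}(b)},\ z_x\otimes\mathbf e_{v_i,i,b}\big),\qquad\phi_x\triangleq(\Lambda\bar\phi_x,\phi'_x),$$
where $\Lambda\ge1$ is a constant chosen last. Let $L_0,\dots,L_q$ be independent GPs with kernel $\phi_x^\top\phi_{x'}$. Take unit noise and
$$f_t=\Lambda^{-1}L_0,\qquad f_j=j^{p+q-1}L_0+\Lambda\sum_{r=1}^qj^{r-1}L_r\quad(1\le j\le a).$$
This model is separable and has $Q$ latent functions.

Call a real vector $c$ indexed by $X_{-t}$ *cancelling* if $\sum c_{\langle x,j\rangle}\,\mathbf g_j\otimes\phi_x=0$. Its *output* is $\sum c_{\langle x,j\rangle}\,j^{p+q-1}\bar\phi_x$. Let $\varrho(X)$ be the dimension of the space of outputs of cancelling vectors.

**Lemma 4.** *$G(X)=\varrho(X)\log\Lambda+O(|X|)$, with a constant independent of $\Lambda$ and of the size of the graph.*

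*Proof.* The target has bounded variance, so by (3) its tuples add $O(|X|)$. We may therefore assume $X=X_{-t}$. Let $A_1,\dots,A_4$ be the matrices whose rows, for $\langle x,j\rangle\in X$, are respectively
$$\mathbf g_j\otimes\bar\phi_x,\qquad\mathbf g_j\otimes\phi'_x,\qquad j^{p+q-1}\bar\phi_x,\qquad j^{p+q-1}\phi'_x .$$
These rows are integer vectors of bounded norm. The covariance of $Y_X$ is $I+ZZ^\top$ with $Z=[\Lambda^2A_1,\Lambda A_2,\Lambda A_3,A_4]$. Conditioning on $f_t$ deletes the last two blocks.

By the Cauchy–Binet formula, both determinants are polynomials in $\Lambda^2$ with nonnegative integer coefficients. Hadamard's inequality at $\Lambda=1$ bounds each sum of coefficients by $e^{O(|X|)}$.

Each degree is the largest weight of a linearly independent set of columns, where the four blocks have weights $2,1,1,0$. The degrees are therefore
$$\operatorname{rank}A_1+\operatorname{rank}[A_1,A_2,A_3]\qquad\text{and}\qquad\operatorname{rank}A_1+\operatorname{rank}[A_1,A_2].$$
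Their difference is $\varrho(X)$. $\square$

*YES case.* For every $e$ and $i$, observe type $i$ at $(e,i,b)$, where $b$ is the satisfying label of $v_i$. This uses $N$ tuples.

First ignore the coordinates containing $z_x$. All agents of a star project to the same label. So the conditions on the star's coefficients $c_1,\dots,c_a$ are just
$$\sum_ic_i\,i^r=0\qquad(0\le r\le p+q-2).$$
Its output consists of the same sums for $p+q-1\le r\le a-1$. The $a\times a$ Vandermonde matrix is invertible, so each star supplies $p$ dimensions.

The ignored coordinates impose only $\ell$ more conditions per agent, because all tuples of an agent have the same type and lie in one block. Hence
$$\varrho(X)\ge N(p/a-1/\nu).$$

*NO case.* Let $|X|\le N$. Call a label of an agent *heavy* if $X_{-t}$ uses more than $\ell$ locations of the corresponding block. An agent has at most $\nu$ heavy labels on average. Call a star *bad* if two of its agents have heavy labels with the same projection.

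We claim that at most a fraction $2/\nu$ of the stars are bad. At most a fraction $a\nu/\kappa=1/\nu$ contain an agent with more than $\kappa$ heavy labels. If the claim failed, then for some positions $i\ne i'$, more than a fraction $1/(a^2\nu)$ of the stars would be bad through these positions, with both lists of heavy labels of size at most $\kappa$.

Give each left vertex $v$ a random heavy label of $(v,i)$. For each right vertex $w$, choose a random neighbor $v'$ and project a random heavy label of $(v',i')$. Use an arbitrary label when a list is empty. In expectation this satisfies more than a fraction $1/(a^2\nu\kappa^2)=\zeta$ of the edges, a contradiction. This proves the claim.

Now let $c$ be cancelling. Combine the coefficients of repeated tuples, and put $\Gamma_x\triangleq\sum_jc_{\langle x,j\rangle}\mathbf g_j$. In a block that is not heavy, the vectors $z_x$ in use are independent, so $\Gamma_x=0$ throughout the block.

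If $e$ is not bad, then each coordinate group $\mathbf e_{e,b'}$ receives nonzero terms from at most one agent. That agent's vectors $\Gamma_x$ in the group must sum to zero. Summing over $b'$ gives, for every $i$,
$$\sum_j\Big(\sum_bc_{\langle(e,i,b),j\rangle}\Big)\mathbf g_j=0 .$$

Any $q$ of the vectors $\mathbf g_j$ are independent. So if the locations $(e,i,\cdot)$ carry fewer than $Q$ tuples, every inner sum vanishes. These locations share the same $\bar\phi_x$, so they then contribute nothing to the output.

At most $N/Q$ pairs $(e,i)$ carry $Q$ or more tuples, and each adds at most one dimension. Each bad star adds at most $p\le a$ dimensions. Hence
$$\varrho(X)\le N(1/Q+2/\nu).$$

*Conclusion.* Take $p$, then $\nu$, then $\Lambda$ to be sufficiently large constants. Since $a/p\to2$, Lemma 4 shows that the ratio of the NO bound to the YES bound is arbitrarily close to $2/Q$. Every output gains $O(N\log\Lambda)$, which is within a constant factor of the YES bound. So an algorithm with a constant expected ratio above $2/Q$ would exceed the NO bound on YES instances with constant probability. This would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$
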